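\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ur}{\mathsf{u}}
\newcommand{\vr}{\mathsf{v}}
\newcommand{\zr}{\mathsf{z}}
\newcommand{\gr}{\mathsf{g}}
\newcommand{\nr}{\mathsf{n}}
\newcommand{\zo}{\bar z}
\DeclareMathOperator{\tr}{tr}

\title{A Change-of-Measure Proof of the Gradient Variance\\ Guarantees for Black-Box Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domke (2019) found the best possible bounds on the expected squared norm of reparameterization gradients for smooth targets and location-scale families. This paper gives a simpler proof. Each block of the gradient has the same mean square as the gradient of the target, taken under a base distribution with at most one coordinate reweighted. The bounds then follow, with their exact constants, because variances of independent variables add. The argument covers matrix smoothness, subsampling and unimprovability.
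\end{abstract}

\section{Introduction}

Let $p(z,x)$ be a model with latent variables $z\in\R^d$ and observations $x$. Variational inference (VI) fits an approximation $q_w$ to the posterior by maximizing
\[
\mathrm{ELBO}(w)=\E_{\zr\sim q_w}\log p(\zr,x)+\mathrm{Entropy}(q_w).
\]
Black-box methods replace the gradient of the first term by a random estimate $\gr$, so their behavior depends on $\E\|\gr\|^2$. Domke \cite{D19} determined the worst case of this quantity when $\log p$ is smooth, $q_w$ is a location-scale distribution and $\gr$ is the reparameterization estimator. Later convergence guarantees for black-box VI are built on that theorem \cite{DGG23,KKMG24,LMVR26}.

The difficulty in proving it is that $\|\gr\|^2$ is a product of two dependent factors. One comes from the target and the other from the reparameterization. The original proof bounds the product by a quartic polynomial in $d$ random variables and integrates that polynomial term by term. This paper instead absorbs the second factor into the distribution. All that is left to compute is the variance of a sum of independent terms.

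\subsection{Contributions}

\begin{description}
\item[A shorter proof:] The main bound of \cite{D19} and its sharpness (Theorem~\ref{thm:basic}) follow from one observation about a measure on the real line (Lemma~\ref{lem:bias}). No Jacobian matrices, trace identities or mixed third and fourth moments are needed.
\item[Full generality:] The same lines prove the matrix-smooth bound (Theorem~\ref{thm:matrix}), and conditioning gives the subsampled bound (Theorem~\ref{thm:sub}). These three results are Theorems 3, 5 and 6 of \cite{D19}, with the same hypotheses and constants.
\end{description}
The proofs are complete by the end of Section~\ref{sec:bounds}. Section~\ref{sec:disc} compares them with earlier work and records some by-products.

\section{Setup}

The parameters are $w=(m,C)$, where $m\in\R^d$ and $C$ is any $d\times d$ matrix, with columns $c_1,\dots,c_d$. A sample from $q_w$ is
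\[
\zr=\T_w(\ur)=m+C\ur=m+\sum_{j=1}^d \ur_jc_j,\qquad \ur\sim s.
\]
Unless stated otherwise, the base distribution $s$ is \textbf{standardized} in the sense of \cite{D19}. This means that the coordinates of $\ur$ are independent and share a law $\mu$ whose first four moments are
\[
0,\quad 1,\quad 0,\quad \kappa<\infty .
\]
The law $\mu$ need not be symmetric or have a density.

For a differentiable $f:\R^d\to\R$, the reparameterization estimator is $\gr=\nabla_w f(\T_w(\ur))$, a vector with $d+d^2$ entries. In VI, $f(z)=\log p(z,x)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a number $M\ge0$, call $f$ \textbf{$M$-smooth} if
\begin{equation}\label{eq:smooth}
\|\nabla f(y)-\nabla f(z)\|\le\|M(y-z)\|\qquad\text{for all }y,z.
\end{equation}

We use the additivity of variance in the following form. If $\vr_1,\dots,\vr_d$ are independent scalars with mean zero and finite variance, and $a,b_1,\dots,b_d$ are fixed vectors, then
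\begin{equation}\label{eq:add}
\E\Big\|a+\sum_{j=1}^d\vr_jb_j\Big\|^2=\|a\|^2+\sum_{j=1}^d\V[\vr_j]\,\|b_j\|^2,
\end{equation}
since each cross term has a factor $\E\vr_j=0$.

\section{Variance Bounds}\label{sec:bounds}

\subsection{Technical Lemma}

Put $s_0=s$, and for $k=1,\dots,d$ define the \emph{square-biased} measure
\[
s_k(du)=u_k^2\,s(du).
\]

\begin{lem}\label{lem:bias}
For $k\ge1$, $s_k$ is a probability distribution with independent, mean-zero coordinates. Coordinate $k$ has variance $\kappa$, and the others have variance one.
\end{lem}

\begin{proof}
The measure $s$ is a product of $d$ copies of $\mu$, and the weight $u_k^2$ replaces the $k$th copy by $t^2\mu(dt)$. The mass, mean and second moment of this measure are the second, third and fourth moments of $\mu$, which are $1$, $0$ and $\kappa$.
\end{proof}

Below, $\E_k$ denotes expectation over $\ur\sim s_k$, still with $\zr=\T_w(\ur)$.

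\subsection{Basic Variance Bound}

\begin{thm}[{\cite[Theorem 3]{D19}}]\label{thm:basic}
If $f$ is $M$-smooth and $\nabla f(\zo)=0$, then
\begin{equation}\label{eq:basic}
\E\|\gr\|^2\le M^2\Big((d+1)\|m-\zo\|^2+(d+\kappa)\|C\|_F^2\Big).
\end{equation}
For every $M$ and $\zo$, some such $f$ attains equality at all $w$.
\end{thm}

\begin{proof}
By the chain rule, the block of $\gr$ belonging to $m$ is $\nabla f(\zr)$, and the block belonging to $c_k$ is $\ur_k\nabla f(\zr)$. Write $R=\|M(m-\zo)\|^2+\|MC\|_F^2$. Summing over blocks,
\begin{align*}
\E\|\gr\|^2
&=\sum_{k=0}^d\E_k\|\nabla f(\zr)\|^2
&&\text{(definition of $s_k$)}\\
&\le\sum_{k=0}^d\E_k\Big\|M(m-\zo)+\sum_{j=1}^d\ur_jMc_j\Big\|^2
&&\text{(Eq.~\eqref{eq:smooth} at $\zr$ and $\zo$)}\\
&=R+\sum_{k=1}^d\Big(R+(\kappa-1)\|Mc_k\|^2\Big).
&&\text{(Eq.~\eqref{eq:add} and Lemma~\ref{lem:bias})}
\end{align*}
The last line is $(d+1)R+(\kappa-1)\|MC\|_F^2$, which is the claimed bound.

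The function $f(z)=\frac12(z-\zo)^\top M(z-\zo)$ has gradient $M(z-\zo)$. It satisfies the hypotheses and turns the one inequality above into an equality.
\end{proof}

Both constants can be read off from the proof. Each of the $d+1$ blocks contributes $R$. The block for $c_k$ contributes an extra term because, under $s_k$, one variance has changed from $1$ to $\kappa$. Each assumption on $s$ also has a visible role: unit variance makes $s_k$ a probability distribution, the zero third moment keeps it centered, and independence leaves the other coordinates unchanged.

\subsection{Generalized Smoothness}

Following \cite{D19}, call $f$ \textbf{$M$-matrix-smooth} if Eq.~\eqref{eq:smooth} holds for a symmetric matrix $M$.

\begin{thm}[{\cite[Theorem 5]{D19}}]\label{thm:matrix}
If $f$ is $M$-matrix-smooth and $\nabla f(\zo)=0$, then
\begin{equation}\label{eq:matrix}
\E\|\gr\|^2\le(d+1)\|M(m-\zo)\|^2+(d+\kappa)\|MC\|_F^2 .
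\end{equation}
For every symmetric $M$ and every $\zo$, some such $f$ attains equality at all $w$.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:basic} reaches $(d+1)R+(\kappa-1)\|MC\|_F^2$ without taking $M$ out of a norm, so it applies as written. Since $M$ is symmetric, the quadratic given there still has gradient $M(z-\zo)$.
\end{proof}

\subsection{Subsampling}

When $f=\sum_{n=1}^Nf_n$, an estimator can use a single term. Let $\pi$ be a distribution on $\{1,\dots,N\}$ with all $\pi(n)>0$, and draw $\nr\sim\pi$ independently of $\ur$.

\begin{thm}[{\cite[Theorem 6]{D19}}]\label{thm:sub}
If each $f_n$ is $M_n$-matrix-smooth and $\nabla f_n(\zo_n)=0$, then $\gr=\pi(\nr)^{-1}\nabla_wf_{\nr}(\T_w(\ur))$ satisfies
\begin{equation}\label{eq:sub}
\E\|\gr\|^2\le\sum_{n=1}^N\frac1{\pi(n)}\Big((d+1)\|M_n(m-\zo_n)\|^2+(d+\kappa)\|M_nC\|_F^2\Big).
\end{equation}
For all symmetric $M_n$ and all $\zo_n$, some such $f_1,\dots,f_N$ attain equality at all $w$ and $\pi$.
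\end{thm}

\begin{proof}
Conditioning on $\nr$ gives $\E\|\gr\|^2=\sum_n\pi(n)^{-1}\E\|\nabla_wf_n(\T_w(\ur))\|^2$. Apply Theorem~\ref{thm:matrix}, or its equality case, to each term.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Related work}

The closest work is \cite{D19}. The three theorems, the comparison with a stationary point, the extremal quadratics and the treatment of subsampling all come from there. That paper's proof rests on two lemmas, each proved in an appendix by way of a further lemma. The first obtains $\|\gr\|^2=\|\nabla f(\zr)\|^2(1+\|\ur\|^2)$ from the Gram matrix of the Jacobian of $\T_w$. The second evaluates $\E\|\zr-\zo\|^2(1+\|\ur\|^2)$. It expands the product, rewrites terms as traces, and inserts formulas for
\[
\E\,\ur\ur^\top,\qquad \E\|\ur\|^2,\qquad \E\,\ur(1+\|\ur\|^2),\qquad \E\,\ur\ur^\top\ur\ur^\top,
\]
found by sorting out which indices coincide.

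Avoiding the first lemma takes no new idea, since the block form of $\gr$ is standard \cite{TL14}. The simplification lies in removing the second. That calculation can be written more compactly by stacking $\mathsf{x}=(1,\ur)$ and computing $\E\|\mathsf{x}\|^2\mathsf{x}\mathsf{x}^\top$, a matrix familiar from stochastic least squares \cite{JKKNS18}. Its entries are still sums of mixed moments that have to be evaluated by cases. In the proof above, third and fourth moments occur only as the mean and variance of a single one-dimensional law.

The later analyses in \cite{DGG23,KKMG24,LMVR26} quote the theorem from \cite{D19}. Kim et al.\ \cite{KWOG23} extend the Jacobian calculation to nonlinear parameterizations, and there are related bounds for structured \cite{KKKG24} and mean-field \cite{KMCG25} families. Eq.~\eqref{eq:add} is textbook material, and its unit-variance case is used for VI in \cite{D19,D20}.

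The change of measure is borrowed from Stein's method, where $s_k$ is known as the square-biased distribution in direction $k$; see Goldstein \cite{G07}. It is a standard property of size biasing that weighting by one of several independent coordinates affects only that coordinate \cite{AGK19}. This paper's contribution is to apply the device to gradient variance, for which we know of no precedent.

\subsection{Variance vs Expected Squared Norms}

Theorem 7 of \cite{D19} shows that the variance $\tr\V\gr=\E\|\gr\|^2-\|\E\gr\|^2$ can be almost as large as the bound in Eq.~\eqref{eq:sub}. Its argument is brief in block form. Take the extremal quadratics $f_n$, and let $R_n=\|M_n(m-\zo_n)\|^2+\|M_nC\|_F^2$. Then $\E\nabla f_n(\zr)=M_n(m-\zo_n)$ and $\E\,\ur_k\nabla f_n(\zr)=M_nc_k$. Jensen's inequality gives
\[
\|\E\gr\|^2\le\E\big\|\E[\gr\mid\nr]\big\|^2=\sum_{n=1}^N\frac{R_n}{\pi(n)} .
\]
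Subtracting this from the equality case of Eq.~\eqref{eq:sub} recovers that theorem:
\[
\tr\V\gr\ge\sum_{n=1}^N\frac1{\pi(n)}\Big(d\,\|M_n(m-\zo_n)\|^2+(d+\kappa-1)\|M_nC\|_F^2\Big).
\]

\subsection{Beyond the Worst Case}

The first line of the main proof is an identity for every differentiable $f$. It therefore carries information about individual targets, which is lost once $\nabla f$ has been replaced by a linear function. The next result shows that the factor $d+1$ is present for every smooth target, up to an error with no explicit dependence on $d$. No stationary point is needed.

\begin{prop}
If $f$ is $M$-matrix-smooth and $\gr=\nabla_wf(\T_w(\ur))$, then
\[
\Big|\sqrt{\E\|\gr\|^2}-\sqrt{(d+1)\,\E\|\nabla f(\zr)\|^2}\Big|\le\sqrt{\kappa+1}\;\|MC\|_F .
\]
\end{prop}

\begin{proof}
We use the usual size-bias coupling \cite{AGK19}. Draw $\vr\sim t^2\mu(dt)$ independently of $\ur\sim s$. Replacing $\ur_k$ by $\vr$ produces a sample from $s_k$ and moves $\zr$ to $\zr^{(k)}=\zr+(\vr-\ur_k)c_k$. Put $\zr^{(0)}=\zr$, and form two vectors of $d+1$ blocks,
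\[
\mathsf{a}=\big(\nabla f(\zr^{(0)}),\dots,\nabla f(\zr^{(d)})\big),\qquad
\mathsf{b}=\big(\nabla f(\zr),\dots,\nabla f(\zr)\big).
\]
Both are square integrable, as $\nabla f$ grows at most linearly. The identity just mentioned says that $\E\|\mathsf{a}\|^2=\E\|\gr\|^2$, while $\E\|\mathsf{b}\|^2=(d+1)\E\|\nabla f(\zr)\|^2$. By Eq.~\eqref{eq:smooth},
\[
\E\|\mathsf{a}-\mathsf{b}\|^2\le\sum_{k=1}^d\E(\vr-\ur_k)^2\,\|Mc_k\|^2=(\kappa+1)\|MC\|_F^2 .
\]
The triangle inequality in $L^2$ finishes the proof.
\end{proof}

\subsection{Limitations}

Like the original, this proof needs an affine map $\T_w$ and a base distribution with independent coordinates. Independence cannot be weakened to zero correlation. To see this, let $\ur$ be $\sqrt\kappa$ times a uniform sign vector with probability $1/\kappa$, and zero otherwise. Its coordinates are uncorrelated and have moments $0,1,0,\kappa$. Yet for $f(z)=\frac12\|z\|^2$ and $w=(0,I)$, we have $\E\|\gr\|^2=d+\kappa d^2$. This exceeds the bound $d(d+\kappa)$ of Eq.~\eqref{eq:basic} whenever $d>1$ and $\kappa>1$.

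\end{document}
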